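\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\km}{\langle k\rangle}
\newcommand{\knn}{\langle k_{\mathrm{nn}}\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\begin{document}
\begin{frontmatter}

\title{The Harmonic Mean of Neighbor Degrees Sets the Cooperation Threshold,
up to Constant Factors, on Arbitrarily Wired Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Prisoner's Dilemma with benefit $b$ and cost $c$ under
death-birth updating, where payoffs are accumulated over neighbors. Konno
proposed that cooperation is favored when $b/c$ exceeds the arithmetic mean
degree of the neighbors, $\knn$. We prove that the relevant mean is the
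harmonic one. Let $h_i$ be the harmonic mean of the degrees of the neighbors
of player $i$, and assume that every $h_i$ is at least a large absolute
constant. Loops, degree correlations and bottlenecks are unrestricted. On every
sufficiently large connected network of bounded degree, cooperation is favored
if $b/c\ge4\max_i h_i$ and opposed if $b/c\le\frac12\min_i h_i$. This holds at a
small selection intensity that does not depend on the number $N$ of players,
and a single player of the favored kind takes over with probability bounded
away from zero. In the weak-selection limit the degree bound can be dropped:
the threshold lies between $\bar h/2$ and $4\bar h$, where $\bar h$ is a
weighted harmonic mean of the $h_i$, provided $N\km\ge400\,\bar h\knn$. In
particular, the threshold can stay bounded on networks with a scale-free tail
while $\knn$ diverges.
\end{abstract}

\begin{keyword}
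Cooperation\sep Prisoner's Dilemma\sep Complex Networks\sep Accumulated
Payoffs\sep Voter Model
\end{keyword}
\end{frontmatter}

\section{Introduction}

A cooperator who is surrounded by its own offspring receives part of its help
back. This mechanism, network reciprocity, is one of the standard explanations
of cooperation \cite{NM,Five}. Ohtsuki, Hauert, Lieberman and Nowak \cite{OHLN}
condensed it into the rule $b/c>k$ for networks of degree $k$. The rule has been
proved for large regular networks in the weak-selection limit \cite{Chen}, and
for lattices of dimension at least three at a small fixed selection intensity
\cite{CDP}.

For unequal degrees the predictions conflict. Ref.~\cite{OHLN} suggests using the
mean degree $\km$. By a mean-field argument for uncorrelated networks, Konno
\cite{Konno} obtained $b/c>\knn=\langle k^2\rangle/\km$, and inferred that
cooperation is impossible on an infinite scale-free network with exponent
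$2<\gamma\le3$. Santos and Pacheco \cite{SP}, simulating a different update
rule, found scale-free networks to be especially favorable. In all three works a
player's payoff is the \emph{sum} of the payoffs from its games.

The closest rigorous work is that of Allen et al.\ \cite{Allen}, who expressed the
weak-selection threshold of any finite network through meeting times of random
walks; see also \cite{MAN,McAvoy}. When payoffs are \emph{averaged}, their
threshold is, apart from a finite-size correction, a weighted harmonic mean of
the numbers
\begin{equation}\label{eq:h}
h_i=\Big(\frac1{k_i}\sum_{j\sim i}\frac1{k_j}\Big)^{-1}.
\end{equation}
Here $k_i$ is the degree of $i$, and $j\sim i$ means that $j$ is a neighbor of
$i$. A harmonic mean also governs isothermal graphs \cite{ALN}. Accumulated
payoffs can behave differently \cite{MFH}. Ref.~\cite{Allen} gives an exact
formula for them too, but the coefficient of $b$ is then a difference of meeting
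times with no evident sign. We know of no earlier lower bound for it on general
irregular networks.

We prove such a bound under the following assumption, in which $h_0$ is an
absolute constant:
\begin{equation}\tag{H}
h_i\ge h_0\quad\text{for every player } i.
\end{equation}
It holds whenever all degrees are at least $h_0$. It does not restrict the ratio
of the largest to the smallest degree, and the network need not be random,
tree-like or rapidly mixing. Under (H) we show that, on large connected networks
of bounded degree,
\[
\frac bc\ge4\max_i h_i\ \text{ favors cooperation},\qquad
\frac bc\le\frac12\min_i h_i\ \text{ opposes it},
\]
at all selection intensities below a bound independent of the number of players
(Theorem~\ref{thm:fixed}). In the weak-selection limit we locate the threshold
within a factor of eight under (H) and a size condition, without a degree bound
(Theorem~\ref{thm:weak}). If every player sees the neighbor distribution of an
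uncorrelated network, then $h_i=\km$, so $\knn$ can overestimate the threshold
by any factor. The proof gives a very large $h_0$, and we have not been able to
remove (H).

Section~\ref{sec:model} defines the model. Sections~\ref{sec:number}
to~\ref{sec:condition} derive the condition. Section~\ref{sec:intuition}
explains it informally, and Section~\ref{sec:which} applies it to heterogeneous
networks and to a second update rule. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

A network is a finite, simple, connected graph with $N\ge2$ vertices. Let $D$ be
an upper bound on its degrees. Let $P(i,j)=1/k_i$ for $j\sim i$ and $P(i,j)=0$
otherwise, and put $p_t=e^{-t(1-P)}$. A configuration $\eta$ has $\eta_i=1$ if
$i$ cooperates and $\eta_i=0$ if $i$ defects. For $b,c>0$, the payoff and the
fitness of $i$ are
\[
U_i=k_i\big(b(P\eta)_i-c\eta_i\big),\qquad 1-w+wU_i ,
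\]
where $w>0$ is the selection intensity. Each player dies at rate one and is
replaced by a copy of a neighbor chosen in proportion to fitness. This is the
model of \cite{OHLN,Konno} in continuous time; the change of clock does not
affect fixation. Its generator is $L_w$, and $L_0$ generates the voter model.

Let $\rho_{\mathrm C}$ be the probability that one uniformly placed cooperator
takes over. Cooperation is \emph{favored} if $\rho_{\mathrm C}>1/N$ and
\emph{opposed} if $\rho_{\mathrm C}<1/N$.

We write $\varepsilon=1/h_0$. It is a sufficiently small absolute constant, fixed
by the requirements of Section~\ref{sec:system}. Constants in $O(\cdot)$ depend
only on $D,b,c$ unless we say otherwise.

The matrix $S(i,j)=\sqrt{k_i/k_j}\,P(i,j)$ is symmetric with spectrum in
$[-1,1]$. Hence $k_iP^n(i,j)=k_jP^n(j,i)$, and
\begin{equation}\label{eq:walk}
P(i,i)=0,\qquad P^n(i,i)\le P^2(i,i)=1/h_i\quad(n\ge2).
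\end{equation}
Since $P^2(i,j)\le1/h_i$, assumption (H) gives $P^n(i,j)\le\varepsilon$ for all
$n\ge2$ and all $i,j$. We put $\cE(f)=\sum_{\text{links }ij}(f_i-f_j)^2$. Thus
$I=\cE(\eta)$ is the number of links joining a cooperator to a defector.

The derivation runs as follows. We express the effect of selection through pair
correlations, and then through one weight $\beta_i$ for each player. The weights
depend on the whole network and cannot be computed from the degrees. However,
their expected value grows only slowly along a random walk. This turns out to be
enough to estimate the benefit and the cost.

\section{Dynamics of the weighted number of cooperators}\label{sec:number}

For a symmetric array $\tau$ put
$\tau_i^{(m,n)}=\sum_{j,l}P^m(i,j)P^n(i,l)\tau(j,l)$, and define
\[
B(\tau)=\sum_ik_i^2\big(\tau_i^{(1,2)}-\tau_i^{(1,0)}\big),\qquad
C(\tau)=\sum_ik_i^2\,\tau_i^{(0,2)},\qquad \cD=bB-cC .
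\]
Let $s_\eta(j,l)=(\eta_j-\eta_l)^2$ and $V_0=\sum_ik_i\eta_i$. Then $L_0V_0=0$.

Selection changes the probability that $i$ is replaced by a cooperator by
$w\,\mathrm{Cov}_i(U,\eta)(1+O(w))$, where the covariance is over a uniform
neighbor of $i$. It vanishes unless $i$ has a neighbor of the other kind. By
reversibility,
\begin{align}
L_wV_0&=w\sum_ik_iU_i(\eta-P^2\eta)_i+O(w^2I)\notag\\
&=\frac w2\Big[(b-c)\sum_ik_i^2(\eta-P^2\eta)_i+\cD(s_\eta)\Big]+O(w^2I).
\label{eq:drift}
\end{align}
The second line uses $2\eta_j\eta_l=\eta_j+\eta_l-s_\eta(j,l)$. This expansion is
the starting point of \cite{Chen,Allen}.

The bracket in \eqref{eq:drift} has no fixed sign, so we correct $V_0$ by the
perturbed test function method \cite{Kushner}. For $0\le\lambda\le1$ let
\[
\tau_\eta(j,l)=\int_0^\infty e^{-\lambda t}\,
\mathbb P^0_\eta\big(\eta_j(t)\ne\eta_l(t)\big)\,dt ,
\]
where $\mathbb P^0_\eta$ is the law of the voter model started from $\eta$. Define
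\begin{equation}\label{eq:V}
V(\eta)=V_0(\eta)+\frac w2\Big[(b-c)\sum_ik_i^2(\eta+P\eta)_i+\cD(\tau_\eta)\Big].
\end{equation}
Note that $\tau_\eta=0$ in the two constant configurations $\mathbf 0$ and
$\mathbf 1$.

\begin{lemma}\label{lem:V}
Let $0<\lambda\le1$ and let $w$ be small in terms of $D,b,c$. Turning a defector
$v$ into a cooperator changes $V$ by $k_v+O(w/\lambda)$. Moreover,
\[
L_wV=\tfrac12w\lambda\,\cD(\tau_\eta)+O(w^2I/\lambda).
\]
For $\lambda=0$ we have $L_wV=O(w^2)$, with a constant that may depend on the
network.
\end{lemma}

\begin{proof}
Run two voter models that differ initially only at $v$, using the same updates.
They differ at $j$ at time $t$ with probability $p_t(j,v)$, and
$\sum_jp_t(j,v)\le\sum_jk_jp_t(j,v)=k_v$. The functional $\cD$ has bounded
coefficients and involves only pairs at distance at most three. So the bracket in
\eqref{eq:V} changes by $O(1/\lambda)$ when $v$ changes.

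We have $L_0\eta=(P-1)\eta$ and $L_0\tau_\eta=\lambda\tau_\eta-s_\eta$. Hence
$L_0$ applied to the bracket in \eqref{eq:V} gives $\lambda\cD(\tau_\eta)$ minus
the bracket in \eqref{eq:drift}. Each rate of $L_w$ is $1+O(w)$ times the
corresponding rate of $L_0$, and the latter rates sum to at most $2I$. Replacing
$L_0$ by $L_w$ in the correction therefore costs $O(w^2I/\lambda)$. For
$\lambda=0$ the same cancellation occurs on a fixed finite state space.
\end{proof}

\section{Dynamics of pairs}\label{sec:pairs}

Fix $\eta$, write $\tau=\tau_\eta$ and $s=s_\eta$, and put
$\beta_i=\tau_i^{(1,0)}$. The array $\tau$ vanishes on the diagonal and satisfies
the triangle inequality. For $j\ne l$ we have
$L_0s(j,l)=(Ps+sP^{\mathsf T}-2s)(j,l)$. Integrating in time and inspecting the
diagonal gives
\begin{equation}\label{eq:pair}
(2+\lambda)\tau-P\tau-\tau P^{\mathsf T}=s-2\operatorname{diag}(\beta).
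\end{equation}
Let $\ell$ be a row vector with sum zero, and put $\ell_t=\ell p_t$. Then
$\ell_t\to0$ and $\ell_ts\ell_t^{\mathsf T}=-2(\ell_t\eta)^2$. Differentiating
$e^{-\lambda t}\ell_t\tau\ell_t^{\mathsf T}$ and using \eqref{eq:pair}, we obtain
\begin{equation}\label{eq:square}
-\ell\tau\ell^{\mathsf T}=2\int_0^\infty e^{-\lambda t}
\Big[\sum_z\beta_z\ell_t(z)^2+(\ell_t\eta)^2\Big]dt .
\end{equation}

For any weights $\beta\ge0$ define
\[
M_1=\sum_ik_i\beta_i,\qquad M_2=\sum_ik_i^2\beta_i,\qquad
M_h=\sum_i\frac{k_i^2\beta_i}{h_i},
\]
and
\begin{equation}\label{eq:BC}
\cC(\beta)=2\int_0^\infty\sum_{i,z}\beta_z\big(k_i\,\partial_tp_t(i,z)\big)^2dt,
\qquad \cB(\beta)=M_1+M_2-\cC(\beta).
\end{equation}
The next lemma shows that these are the cost and the benefit.

\begin{lemma}\label{lem:reduce}
(a) Let $\Gamma=\sum_ik_i^2(2\beta_i-\tau_i^{(1,1)})$. Each of
$\Gamma-\cC(\beta)$, $C(\tau)-\cC(\beta)$ and $B(\tau)-\cB(\beta)$ is
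$O(I+\lambda M_1)$.

(b) Let $\lambda=0$. Let $\bar\tau$ be the sum of $\tau_\eta$ over the $N$
configurations with one cooperator, and put $t_i=1+\bar\tau_i^{(1,0)}$. Then
\[
B(\bar\tau)=\cB(t)-2\sum_ik_i^2,\qquad C(\bar\tau)=\cC(t)-2\sum_ik_i^2,\qquad
\sum_ik_i^2t_i=(N\km)^2 .
\]
\end{lemma}

\begin{proof}
Apply $P$ to one index of \eqref{eq:pair}, or to both, and sum the diagonal
entries with weights $k_i^2$. This gives
\begin{equation}\label{eq:exact}
\begin{split}
C(\tau)&=\Gamma+\lambda M_2-\sum_ik_i^2s_i^{(1,0)},\\
B(\tau)&=M_1+M_2-\Gamma+\tfrac12\sum_ik_i^2\big(\lambda\tau_i^{(1,1)}-s_i^{(1,1)}\big).
\end{split}
\end{equation}
By the triangle inequality, $\tau_i^{(1,1)}\le2\beta_i$ and
$s_i^{(1,1)}\le2s_i^{(1,0)}$. So the terms containing $\lambda$ or $s$ are
$O(I+\lambda M_1)$. Taking $\ell=\delta_i-P(i,\cdot)$ in \eqref{eq:square} gives
\begin{equation}\label{eq:Gamma}
\Gamma=2\int_0^\infty e^{-\lambda t}\sum_ik_i^2
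\Big[\sum_z\beta_z(\partial_tp_t(i,z))^2+(\partial_tp_t\eta)_i^2\Big]dt .
\end{equation}
Bound $k_i^2$ by $Dk_i$ and use the spectral theorem. The term containing $\eta$
is then at most $DI$. Deleting $e^{-\lambda t}$ from the other term changes it by
at most
\[
DM_1\sup_{a\ge0}\,2\int_0^\infty\lambda t\,a^2e^{-2at}dt=\tfrac12\lambda DM_1 .
\]
This proves (a).

For (b), sum \eqref{eq:pair}, \eqref{eq:exact} and \eqref{eq:Gamma} over the $N$
configurations. The arrays $s$ add up to $2$ off the diagonal, so $s_i^{(1,0)}$
becomes $2$ and $s_i^{(1,1)}$ becomes $2-2/k_i$. Equation \eqref{eq:Gamma} becomes
$\Gamma=\cC(t)$. The first two identities follow. For the third, sum the entries
$(j,l)$ of \eqref{eq:pair} with weights $k_jk_l$; the left side gives zero.
\end{proof}

The numbers $t_i$ are the remeeting times of \cite{Allen}, where the third
identity also appears. We next show that the error $I$ in (a) is small compared
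with $M_1$ on a large network.

\begin{lemma}\label{lem:persist}
If $0<\lambda\le1$ and $L$ is an integer with $1\le L\le N$, then
$I\le\frac52\big(D/L+\sqrt{\lambda DL}\,\big)M_1$.
\end{lemma}

\begin{proof}
Let $g_z=\lambda\int_0^\infty e^{-\lambda t}p_{2t}(\cdot,z)\,dt$. Take
$\ell=\delta_i-\delta_j$ in \eqref{eq:square} and sum over links. We have
$\cE(p_t(\cdot,z))=-\frac12k_z\frac d{dt}p_{2t}(z,z)$ and
$\cE(p_t\eta)\ge e^{-4t}I$. Therefore
\[
\tfrac12M_1\ge\tfrac12\sum_zk_z\beta_z\big(1-g_z(z)\big)+\tfrac15I ,
\]
and so $I\le\frac52M_1\max_zg_z(z)$.

The function $g_z$ takes values in $[0,1]$ and solves
$(\lambda+2-2P)g_z=\lambda\delta_z$. Hence $\sum_ik_ig_z(i)=k_z\le D$ and
$\cE(g_z)\le\lambda D$. At least $L$ players lie within distance $L$ of $z$. By
the Cauchy--Schwarz inequality along a shortest path, each of them has
$g_z(i)\ge g_z(z)-\sqrt{\lambda DL}$. Thus
$L\big(g_z(z)-\sqrt{\lambda DL}\big)\le D$.
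\end{proof}

\section{The system of inequalities}\label{sec:system}

\subsection{The weights grow slowly along a random walk}

Call weights $\beta\ge0$ \emph{admissible} if
\begin{align}
(P\beta)_i&\le(1+8\varepsilon)(1+2/k_i)\,\beta_i&&\text{for all }i,\tag{W1}\\
P^n\beta&\le9n\,\beta&&\text{for }1\le n\le D/\varepsilon,\tag{W2}\\
M_1&\le1.1\,M_h.\tag{W3}
\end{align}
Sums of admissible weights are admissible. Constant weights are admissible,
because $k_i/k_j+k_j/k_i\ge2$ on every link.

\begin{lemma}\label{lem:harnack}
Assume (H) and $0\le\lambda\le\varepsilon/D$. For every configuration, the weights
$\beta_i=\tau_i^{(1,0)}$ are admissible.
\end{lemma}

\begin{proof}
\emph{(W2).} Fix $i$ and let $\phi=\tau(i,\cdot)$. The triangle inequality gives
$(P\tau)(i,z)\ge\phi(z)-\beta_i$. Inserting this in \eqref{eq:pair} yields
\[
(P\phi)(z)\le(1+\lambda)\phi(z)+\beta_i
\]
for $z\ne i$. For $z=i$ this holds with equality. Since $\phi(i)=0$, iteration
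gives $(P^n\phi)(i)\le n(1+\lambda)^{n-1}\beta_i$. The triangle inequality also
gives $\beta\le\phi+P\phi$. Therefore
\begin{equation}\label{eq:harnack}
(P^n\beta)_i\le(2n+1)(1+\lambda)^n\beta_i .
\end{equation}
This implies (W2). It also implies (W1) when $k_i=1$.

\emph{(W1).} Let $m=\sum_{n\ge1}2^{-n}P^n$ and $\vartheta_{ji}=\lambda/4+m(j,i)$.
Since $p_t(i,i)\ge e^{-t}$, for $j\ne i$ we have
\[
\int_0^\infty e^{-\lambda t}\big(p_t(i,i)-p_t(j,i)\big)^2dt
\ge\frac1{2+\lambda}-2\int_0^\infty e^{-t}p_t(j,i)\,dt\ge\frac12-\vartheta_{ji}.
\]
Take $\ell=\delta_i-\delta_j$ in \eqref{eq:square} and keep only the terms $z=i$
and $z=j$. Then
\begin{equation}\label{eq:edge}
\tau(i,j)\ge\beta_i\big(\tfrac12-\vartheta_{ji}\big)
+\beta_j\big(\tfrac12-\vartheta_{ij}\big).
\end{equation}
By (H), $\vartheta_{ji}\le1/(2k_j)+\varepsilon$. Averaging \eqref{eq:edge} over
$j\sim i$ gives
\[
(1-1/k_i-2\varepsilon)(P\beta)_i\le(1+3\varepsilon)\beta_i .
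\]
For $k_i\ge2$ and $\varepsilon\le1/32$, this implies (W1).

\emph{(W3).} Multiply \eqref{eq:edge} by $\log k_i+\log k_j\ge0$ and sum over
links. The left side becomes $\sum_ik_i\beta_i\log k_i$. Rearranging,
\begin{equation}\label{eq:log}
\sum_i\beta_i\sum_{j\sim i}\log\frac{k_j}{k_i}
\le2\sum_i\beta_i\sum_{j\sim i}\vartheta_{ji}(\log k_i+\log k_j).
\end{equation}
As $\log y\ge1-1/y$, the left side is at least $M_1-M_h$. For the right side we
use \eqref{eq:walk}, reversibility and $\log y\le\sqrt y$:
\begin{align*}
\sum_{j\sim i}m(j,i)\log k_i&\le\frac{k_i}{h_i}\Big(\log\frac{k_i}{h_i}+\log h_i\Big)
\le\varepsilon\frac{k_i^2}{h_i}+\sqrt\varepsilon\,k_i,\\
\sum_{j\sim i}m(j,i)\log k_j&\le k_i\sum_j\frac{m(i,j)}{\sqrt{k_j}}
\le k_i\Big(\sum_j\frac{m(i,j)}{k_j}\Big)^{1/2}\le\sqrt\varepsilon\,k_i .
\end{align*}
The terms $\lambda/4$ contribute at most $\lambda M_1\log D\le\varepsilon M_1$ to
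\eqref{eq:log}. Thus
$M_1-M_h\le2\varepsilon M_h+(4\sqrt\varepsilon+\varepsilon)M_1$, which gives (W3)
for small $\varepsilon$.
\end{proof}

\subsection{The benefit and the cost}

The following estimate is the core of the paper. Its constants do not depend on
$D$.

\begin{proposition}\label{prop:main}
If $h_0$ is a sufficiently large absolute constant and (H) holds, then all
admissible weights satisfy
\[
0.26\,M_h\le\cB(\beta)\le1.9\,M_h,\qquad 0.99\,M_2\le\cC(\beta)\le1.01\,M_2 .
\]
\end{proposition}

\begin{proof}
By (W1) and connectedness, $\beta$ is either identically zero or positive. Assume
it is positive.

\emph{Step 1: a bilinear form.} For functions $f,g$ of $x\in[-1,1]$ put
\[
[f,g]=\sum_{i,z}\beta_zk_ik_z\,f(S)(i,z)\,g(S)(i,z),\qquad
\mu(f)=[f,1]=\sum_zk_z^2\beta_zf(S)(z,z).
\]
The form is symmetric and $[f,\bar f]\ge0$. The functional $\mu$ is a positive
measure with $\mu(1)=M_2$, $\mu(x)=0$ and $\mu(x^2)=M_h$. Since
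$\sqrt{k_ik_z}\,S^n(i,z)=k_zP^n(z,i)$, we also have
\begin{equation}\label{eq:adjacent}
0\le[x,x^n]=\sum_zk_z\beta_z\sum_{i\sim z}P^n(z,i)\le M_1=[x,x].
\end{equation}

Let $\nu_i=k_i\beta_i$, and let $r_n$ be the norm of $P^n$ on $\ell^2(\nu)$. Given
$f$, put $u_i=\big(k_i\,|f|(S)(i,i)\big)^{1/2}$. The spectral theorem and the
Cauchy--Schwarz inequality give $\sqrt{k_ik_z}\,|f(S)(i,z)|\le u_iu_z$. Hence
\begin{equation}\label{eq:key}
\big|[x^n,f]\big|\le\sum_z\nu_zu_z(P^nu)_z\le r_n\,\mu(|f|).
\end{equation}

By reversibility, $(\nu P^n)_i=k_i(P^n\beta)_i$. Jensen's inequality and (W2) thus
give $r_n^2\le9n$ for $n\le D/\varepsilon$. Next let
$v_i=(1+8\varepsilon)(1+2/k_i)$. For any real $u$ we have
$(Pu)^2\le(Pv)\,P(u^2/v)$. Summing against $\nu$ and using (W1) gives
$r_1^2\le\max_i(Pv)_i$. In summary,
\begin{equation}\label{eq:norms}
r_n\le r_1^n,\qquad 1\le r_1^2\le(1+8\varepsilon)(1+2\varepsilon),\qquad
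r_n\le3\sqrt n\quad(1\le n\le D/\varepsilon).
\end{equation}

\emph{Step 2: an exact expansion.} Write $a=1-x$. For real $\omega\ne0$ put
$\zeta=1/(1+\mathrm i\omega)$ and $q=|\zeta|^2=1/(1+\omega^2)$, so that
$|1-\zeta|^2=1-q$. Integrals in $\omega$ are over $\mathbb R$. We use the
elementary formulas, valid for $y\ge0$,
\[
\frac1\pi\int\frac{q\,\omega^2\,d\omega}{\omega^2+y^2}=\frac1{1+y},\qquad
J(y):=\frac1\pi\int\frac{q^2\omega^2\,d\omega}{\omega^2+y^2}=\frac1{2(1+y)^2}.
\]
For $n\ge1$ define
\[
T_n(x)=(1-\zeta)\sum_{l\ge n}\zeta^lx^l
=\frac{\mathrm i\omega\,\zeta^nx^n}{a+\mathrm i\omega},\qquad
R_n=\frac1\pi\int[T_n,\bar T_n]\,d\omega\ge0 .
\]
Definition \eqref{eq:BC} reads $\cC=2\int_0^\infty[ae^{-at},ae^{-at}]\,dt$. The
Fourier transform of $ae^{-at}1_{t>0}$ is $a/(a+\mathrm i\omega)=\zeta-T_1$. Also
$\operatorname{Re}(\bar\zeta T_1)=qx\omega^2/(\omega^2+a^2)$. Plancherel's theorem
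therefore gives $\cC=M_2-\mu\big(2x/(2-x)\big)+R_1$. Because $\mu(x)=0$,
\begin{equation}\label{eq:B1}
\cB=M_1+\mu\Big(\frac{x^2}{2-x}\Big)-R_1 .
\end{equation}

Separating the first term of $T_n$ from the others gives
\begin{equation}\label{eq:telescope}
R_n-R_{n+1}=[x^n,x^n\psi_n],
\end{equation}
where
\[
\psi_n(x)=\frac1\pi\int(1-q)q^n\operatorname{Re}\frac{1+\zeta x}{1-\zeta x}\,d\omega
=\frac1\pi\int(1-q)q^n\,\frac{\omega^2+1-x^2}{\omega^2+a^2}\,d\omega\ \ge0 .
\]
Using $1-x^2=a^2+2ax$, we find $\psi_1=\frac12+2axJ(a)$, that is,
\[
x\psi_1=\frac x2+\frac{x^2}4-\frac{x^4}{4(2-x)^2}.
\]
The last fraction is a power series whose coefficients are nonnegative and sum to
$1/4$. By \eqref{eq:adjacent}, $|R_1-R_2-M_1/2|\le M_1/4$. So \eqref{eq:B1} gives
\begin{equation}\label{eq:B2}
\mu\Big(\frac{x^2}{2-x}\Big)-R_2\ \le\ \cB\ \le\ \frac34M_1+M_h .
\end{equation}
With (W3), this proves $\cB\le1.9M_h$.

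\emph{Step 3: the lower bound.} Summing a geometric series gives
$\sum_{l\ge2}|x|^l\psi_l(x)=x^2\Lambda(x)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\frac1\pi\int
\frac{q^2\omega^2(\omega^2+1-x^2)}{(\omega^2+1-|x|)(\omega^2+a^2)}\,d\omega .
\end{equation}
In \ref{app:Lambda} we evaluate this integral and show that
\begin{equation}\label{eq:gap}
\frac1{2-x}-\Lambda(x)\ge\frac{29}{108}>0.268\qquad(-1\le x\le1).
\end{equation}
In particular $\Lambda\le1$. In \ref{app:tail} we show that there is an absolute
integer $n\ge3$ such that, for sufficiently small $\varepsilon$,
\begin{equation}\label{eq:tail}
R_n\le0.006\,M_h .
\end{equation}
Take $\varepsilon$ so small that also $r_1^n\le1.001$. By \eqref{eq:telescope} and
\eqref{eq:key},
\[
R_2=\sum_{l=2}^{n-1}[x^l,x^l\psi_l]+R_n\le\mu(x^2\Lambda)+0.007\,M_h .
\]
Now \eqref{eq:B2} and \eqref{eq:gap} give $\cB\ge0.26M_h$.

Finally, $|\cC-M_2|=|M_1-\cB|\le2M_h\le2\varepsilon M_2$, which gives the bounds on
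$\cC$.
\end{proof}

One inequality needs neither (H) nor admissibility. Let $k_{\min}$ be the smallest
degree.

\begin{lemma}\label{lem:kmin}
On every network, for all $\beta\ge0$ and $0<r<k_{\min}$,
\[
r\,\cB(\beta)-\cC(\beta)\le-\tfrac12(k_{\min}-r)M_1 .
\]
\end{lemma}

\begin{proof}
Put $K(z,i)=2\int_0^\infty\big(\partial_te^{-t(1-S)}(z,i)\big)^2dt$. Then
$\cC=\sum_zk_z\beta_z\tilde k_z$, where $\tilde k_z=\sum_iK(z,i)k_i$.

Fix $z$ and write $k=k_z$, $p=1/h_z$ and $d=k_{\min}$. Let $\mu_z$ be the spectral
measure of $1-S$ at $z$. Then $\sum_iK(z,i)=\int a\,d\mu_z=1$. The probability
measure $a\,d\mu_z$ has mean $1+p$, so Jensen's inequality gives
$\int ae^{-at}d\mu_z\ge e^{-(1+p)t}$. Hence $K(z,z)\ge1/(1+p)$ and
$\tilde k_z\ge(k+dp)/(1+p)$.

The coefficient of $k_z\beta_z$ in $r\cB-\cC$ is therefore
\[
r(k+1)-(r+1)\tilde k_z\le\frac{r\big(1+(k-d+1)p\big)-k-dp}{1+p}.
\]
At $r=d$ the numerator equals $(k-d)(dp-1)\le0$, and its slope in $r$ is at least
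one. Since $1+p\le2$, the lemma follows.
\end{proof}

\section{The condition for cooperation}\label{sec:condition}

Write $h_{\min}=\min_ih_i$ and $h_{\max}=\max_ih_i$.

\begin{theorem}[Fixed selection intensity]\label{thm:fixed}
Given $D,b,c$, there are $N_0,w_0,\theta>0$ such that the following holds on every
network with $N\ge N_0$ players and degrees at most $D$, for every $0<w\le w_0$.

(a) Suppose that (H) holds and $b/c\ge4h_{\max}$. Then $\rho_{\mathrm C}>1/N$. From
any configuration with $n$ cooperators, cooperation takes over with probability at
least $1-e^{-\theta wn}$.

(b) Suppose either that (H) holds and $b/c\le h_{\min}/2$, or that $b/c<k_{\min}$.
Then $\rho_{\mathrm C}<1/N$. From any configuration with $n$ defectors, defection
takes over with probability at least $1-e^{-\theta wn}$.
\end{theorem}

In case (a), a single cooperator succeeds with probability at least
$1-e^{-\theta w}$ however large the network is. A single defector succeeds with
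probability at most $e^{-\theta w(N-1)}$.

\begin{proof}
Consider (a). Let $0<\lambda\le\varepsilon/D$, and let $\beta$ be the weights of an
arbitrary configuration. By Lemma~\ref{lem:harnack} and
Proposition~\ref{prop:main},
\[
b\cB-c\,\cC\ge c\,(4\cdot0.26-1.01)M_2\ge\kappa M_1,\qquad\kappa=0.03c .
\]
In Lemma~\ref{lem:persist}, choose first $L=N_0$ large and then $\lambda$ small,
both in terms of $D,b,c$. We can arrange that $I\le M_1$ and, by
Lemma~\ref{lem:reduce}(a), that
$\cD(\tau_\eta)\ge\frac12\kappa M_1\ge\frac12\kappa I$ for all $\eta$.

Now fix this $\lambda$. By Lemma~\ref{lem:V}, there is $w_0$ such that for
$w\le w_0$
\begin{equation}\label{eq:sub}
L_wV\ge\tfrac18\kappa\lambda wI .
\end{equation}
We may also assume that adding a cooperator raises $V$ by between $1/2$ and $2D$,
and that the total rate of change is at most $4I$.

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
L_we^{-2\theta wV}\le e^{-2\theta wV}\,w^2I\,
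\big(-\tfrac14\theta\kappa\lambda+64\theta^2D^2\big)\le0
\]
for small $\theta$. We have $V(\mathbf 0)=0$, and $V\ge n/2$ when there are $n$
cooperators. The process is absorbed at $\mathbf 0$ or $\mathbf 1$ almost surely.
By optional stopping, it is absorbed at $\mathbf 0$ with probability at most
$e^{-\theta wn}$.

The function $V-\frac w2\cD(\tau_\eta)$ is linear in $\eta$. Its average over the
configurations with one cooperator is therefore $V(\mathbf 1)/N$. On these
configurations $\cD(\tau_\eta)>0$. Optional stopping with \eqref{eq:sub} gives
$\rho_{\mathrm C}V(\mathbf 1)>V(\mathbf 1)/N$.

In case (b) we have $b\cB-c\,\cC\le-\kappa M_1$ for some $\kappa>0$ depending only
on $b,c$. Under the first hypothesis, Proposition~\ref{prop:main} gives
$\kappa=0.04c$. Under the second, Lemma~\ref{lem:kmin} gives
$\kappa=\frac c2(\lfloor b/c\rfloor+1-b/c)$. Then $\cD(\tau_\eta)\le-\frac12\kappa I$
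and $L_wV\le-\frac18\kappa\lambda wI$, so $\rho_{\mathrm C}<1/N$. The exponential
bound follows as before, with $V(\mathbf 1)-V$ in place of $V$.
\end{proof}

In the weak-selection limit, the extreme values of $h_i$ can be replaced by a single
average. By Lemma~\ref{lem:reduce}(b), the numbers $\sigma_i=k_i^2t_i/(N\km)^2$ sum
to one. Define
\[
\bar h=\Big(\sum_i\frac{\sigma_i}{h_i}\Big)^{-1}\in[h_{\min},h_{\max}].
\]

\begin{theorem}[Weak selection]\label{thm:weak}
Let a network satisfy (H) and $N\km\ge400\,\bar h\knn$. Then there is a threshold
$(b/c)^*$ with
\[
\frac{\bar h}2\le\Big(\frac bc\Big)^{*}\le4\bar h
\]
such that, for all sufficiently small $w>0$, cooperation is favored if
$b/c>(b/c)^*$ and opposed if $b/c<(b/c)^*$. How small $w$ must be may depend on the
network and on $b,c$.
\end{theorem}

\begin{proof}
In this proof, $O(\cdot)$ may depend on the network. Take $\lambda=0$. The expected
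absorption time stays bounded as $w\to0$. So Lemma~\ref{lem:V} and optional stopping
give
\[
\rho_{\mathrm C}V(\mathbf 1)=\frac{V(\mathbf 1)}N+\frac w{2N}\cD(\bar\tau)+O(w^2).
\]
Here $V(\mathbf 1)=N\km+O(w)$. Put $\delta=2\knn/(N\km)$. By
Lemma~\ref{lem:reduce}(b),
\[
\rho_{\mathrm C}=\frac1N+\frac{w\km}2
\Big[b\Big(\frac{\cB(t)}{M_2}-\delta\Big)-c\Big(\frac{\cC(t)}{M_2}-\delta\Big)\Big]+O(w^2),
\]
where $M_2=(N\km)^2$ is computed with the weights $t$. This is the
accumulated-payoff formula of \cite{Allen} in our notation.

The weights $t$ are a sum of admissible weights, and $M_h=M_2/\bar h$. The size
condition says that $\delta\le0.005/\bar h$. By Proposition~\ref{prop:main}, the
factor multiplying $b$ lies in $[0.255/\bar h,\ 1.9/\bar h]$, and the factor
multiplying $c$ lies in $[0.985,\ 1.01]$. The threshold is the second divided by the
first.
\end{proof}

\section{Intuition: why a harmonic mean?}\label{sec:intuition}

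This section is informal. A cooperator $i$ that competes for a vacancy pays $ck_i$.
It gains over a rival defector through those neighbors that have copied it. A
neighbor $j$ copies $i$ with probability $1/k_j$, so the number of such neighbors is
of order
\[
\sum_{j\sim i}\frac1{k_j}=\frac{k_i}{h_i}.
\]
The gain $bk_i/h_i$ and the cost $ck_i$ are both proportional to $k_i$. They balance
when $b/c$ is of order $h_i$, even if $i$ is a very large hub.

The mean-field argument of \cite{Konno} replaces both $k_i$ and $k_j$ by $\knn$, and
finds one extra cooperating neighbor. On an uncorrelated network the typical
competitor does have mean degree $\knn$. But the mean of $1/k_j$ over neighbors is
$1/\km$, so the sum above has mean $\knn/\km$.

This count omits the benefit that the descendants of $i$ hand to its rivals. That
loss is the term $R_1$ in \eqref{eq:B1}. It can be as large in order as the gain when
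many paths from one player converge on a hub. Lemma~\ref{lem:harnack} forces such a
hub to carry a large weight, and \eqref{eq:key} lets the gains of the two players pay
for the loss.

\section{Do heterogeneous networks obstruct cooperation?}\label{sec:which}

\subsection{Uncorrelated networks}

Suppose that the degrees of the neighbors of every player follow the distribution
$P_{\mathrm{nn}}(k)$ of a random link end. Then $h_i=\km$ for all $i$. If
$\km\ge h_0$, Theorem~\ref{thm:fixed} shows that, for large $N$ and small $w$,
cooperation is favored when $b/c\ge4\km$ and opposed when $b/c\le\km/2$. This holds
for every connected wiring with the stated neighbor distribution.

For example, let the degrees be $d$ and $Ad$, with $d\ge h_0$ even and $A\ge2$ an
integer. Let every player have half of its neighbors in each class. Then $\km<2d$,
whereas $\knn=(A+1)d/2$. The ratio $b/c=8d$ suffices for every $A$. So $b/c>\knn$ is
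not necessary, even up to a constant factor.

\subsection{Scale-free tails and the number of players}

Start from any $d$-regular network with $d\ge h_0$. Add hubs of degree at least $d$,
joined to pairwise disjoint sets of the old players. Then $d\le h_i\le d+3$ for all
$i$. Since $\knn$ is at most the largest degree, Theorem~\ref{thm:weak} gives
\[
(b/c)^*\le4(d+3)\qquad\text{whenever all degrees are at most }N/500 .
\]
The hubs may form a fixed small fraction of the players, with degrees following a
power law of exponent $2<\gamma\le3$. Then $\knn\to\infty$ as $N\to\infty$, while the
threshold stays bounded. A scale-free tail thus places no limit on the number of
players among whom cooperation can be favored.

\subsection{Another update rule}

Ref.~\cite{Konno} attributes its disagreement with \cite{SP} to the update rule. Our
estimate shows that this dependence is real. Under \emph{pairwise comparison}, a
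random player $i$ picks a random neighbor $j$ and copies it with probability
$1/(1+e^{-w(U_j-U_i)})$. On regular networks this rule opposes cooperation under weak
selection, whatever $b/c$ is \cite{ON}. Strong heterogeneity reverses the conclusion.

\begin{theorem}\label{thm:pc}
Under pairwise comparison, the conclusion of Theorem~\ref{thm:fixed}(a) holds, with
the same quantifiers, for networks that satisfy (H) and
\[
\frac bc\ge8h_{\max},\qquad
\frac1{k_i}\sum_{j\sim i}k_j\ge25\,h_{\max}\quad\text{for all }i .
\]
\end{theorem}

\begin{proof}
Let each player update at rate two, so that $L_0$ is unchanged. Then
\[
L_wV_0=w\sum_ik_iU_i(\eta-P\eta)_i+O(w^2I).
\]
Lemma~\ref{lem:V} holds with the same proof if, in \eqref{eq:V}, we replace
$\eta+P\eta$ by $\eta$ and $\cD$ by
\[
\cD'(\tau)=b\sum_ik_i^2\big(\tau_i^{(1,1)}-\tau_i^{(1,0)}\big)-c\sum_ik_i^2\tau_i^{(1,0)} .
\]
By Lemma~\ref{lem:reduce}(a),
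\[
\cD'(\tau_\eta)=b(M_2-\Gamma)-cM_2=b(\cB-M_1)-cM_2+O(I+\lambda M_1).
\]
For small $\varepsilon$, (W1) gives $P\beta\le3.1\beta$. Hence
\[
25h_{\max}M_1\le\sum_i\beta_i\sum_{j\sim i}k_j=\sum_jk_j^2(P\beta)_j\le3.1M_2 .
\]
Proposition~\ref{prop:main} now gives $\cB-M_1\ge0.136M_2/h_{\max}$. Therefore
$b(\cB-M_1)-cM_2\ge0.08cM_1$. The rest of the proof of Theorem~\ref{thm:fixed}(a)
applies unchanged.
\end{proof}

For the uncorrelated networks above, the hypotheses read $\km\ge h_0$, $b/c\ge8\km$
and $\knn\ge25\km$. Under this rule, a large $\knn$ is what makes cooperation
possible.

\section{Conclusion}\label{sec:conclusion}

For the Prisoner's Dilemma with accumulated payoffs on connected networks satisfying
(H), we have proved the following.

(i) Under death-birth updating, the weak-selection threshold lies between $\bar h/2$
and $4\bar h$ whenever $N\km\ge400\,\bar h\knn$.

(ii) On large networks of bounded degree, $b/c\ge4h_{\max}$ favors cooperation and
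$b/c\le h_{\min}/2$ opposes it, at a small selection intensity independent of $N$.
The condition $b/c<k_{\min}$ opposes it even without (H).

(iii) The threshold can be smaller than $\knn$ by any factor, and it can stay bounded
on networks with a scale-free tail.

(iv) Under pairwise comparison, the heterogeneity condition of Theorem~\ref{thm:pc}
makes cooperation possible on large networks of bounded degree.

We do not claim that the constants $1/2$ and $4$ are optimal. The value of $h_0$ given
by the proof is far above the typical degrees of empirical networks. Whether a
sufficient condition of the same form holds without (H) remains open.

\appendix

\section{Proof of inequality \eqref{eq:gap}}\label{app:Lambda}

First let $0\le x\le1$, so that $1-|x|=a\in[0,1]$. Then
\[
\frac{\omega^2+1-x^2}{(\omega^2+a)(\omega^2+a^2)}
=\frac2{\omega^2+a^2}-\frac1{\omega^2+a},
\]
and \eqref{eq:Lambda} gives $\Lambda=2J(a)-J(\sqrt a)$. Since
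$(1+\sqrt a)^2\le\frac32+3a\le\frac32(1+a)^2$,
\[
\frac1{2-x}-\Lambda=\frac a{(1+a)^2}+\frac1{2(1+\sqrt a)^2}
\ge\frac{1+3a}{3(1+a)^2}\ge\frac13 .
\]

Next let $x=-u$ with $0\le u\le1$. Partial fractions give
\[
\Lambda=J(1+u)+\frac{1-u}{3+u}\Big(J\big(\sqrt{1-u}\big)-J(1+u)\Big).
\]
The function $J$ is decreasing, and $J(1-u)-J(1+u)=4u/(4-u^2)^2\le4u/9$. So the second
term is at most $4u(1-u)/27$.

The function $1/(2+u)-J(1+u)$ equals $5/18$ at $u=1$. Its derivative is
$-(1+u)/(2+u)^3\le-2/27$ on $[0,1]$. Hence
\[
\frac1{2-x}-\Lambda\ge\frac5{18}+\frac{(1-u)(2-4u)}{27}
\ge\frac5{18}-\frac1{108}=\frac{29}{108}.
\]

\section{Proof of the remainder estimate \eqref{eq:tail}}\label{app:tail}

Fix $n\ge3$. Let $g(t)=t^{n-1}e^{-t}/(n-1)!$ and $e_a(t)=e^{-at}$, and put
\[
\varphi_t(x)=\sum_{l\ge n}\frac{e^{-t}t^l}{l!}x^l=x^n(g*e_a)(t),
\]
where $*$ is convolution on $[0,\infty)$. Dots denote derivatives in $t$. The Fourier
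transform of $\dot\varphi_t$ is $T_n$. We have $\varphi_0=0$, $|\varphi_t|\le1$, and
$\dot\varphi_t\to0$ as $t\to\infty$. Plancherel's theorem and integration by parts
give
\[
R_n=-2\int_0^\infty[\varphi_t,\ddot\varphi_t]\,dt=\sum_{l\ge n}[x^l,f_l],\qquad
f_l(x)=-2\int_0^\infty\frac{e^{-t}t^l}{l!}\,\ddot\varphi_t(x)\,dt .
\]
The exchange of sum and integral is justified by the first bound below.

There are two expressions for the second derivative:
\[
\ddot\varphi=x^n\big(g'-a\,g'*e_a\big)=x^n\big(g'-ag+a^2\,g*e_a\big).
\]
The first gives $\int_0^\infty|\ddot\varphi_t|\,dt\le2x^2\int|g'|=4x^2\max g$.

In the second, split the convolution at $t/2$. For $0\le a\le2$,
\[
a^2(g*e_a)(t)\le a^2e^{-at/2}+4\int_{t/2}^\infty g ,\qquad a^2e^{-at/2}\le\frac3{t^2}.
\]
As $g$ and $g'$ decay exponentially, $|\ddot\varphi_t|\le A_nx^2/(2t^2)$ for a constant
$A_n$ depending only on $n$. These two bounds yield
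\begin{equation}\label{eq:fl}
\sum_{l\ge n}|f_l(x)|\le8x^2\max g,\qquad |f_l(x)|\le\frac{A_nx^2}{l(l-1)} .
\end{equation}

Let $n\le n'\le1/\varepsilon$, and divide the sum for $R_n$ into three ranges.
\begin{itemize}
\item For $l\le n'$, use \eqref{eq:key} with $r_l\le r_1^{n'}$ and the first bound in
\eqref{eq:fl}.
\item For $n'<l\le D/\varepsilon$, use \eqref{eq:key} with $r_l\le3\sqrt l$ and the
second bound.
\item For $l>D/\varepsilon$, use $\sqrt{k_ik_z}\,|f_l(S)(i,z)|\le D\sup|f_l|$, which
gives $|[x^l,f_l]|\le DM_1\sup|f_l|$. These terms add up to at most
$2A_n\varepsilon M_1$, which is at most $3A_n\varepsilon M_h$ by (W3).
\end{itemize}
Altogether,
\[
R_n\le\Big(8r_1^{n'}\max g+\sum_{l>n'}\frac{3A_n\sqrt l}{l(l-1)}+3A_n\varepsilon\Big)M_h .
\]
By Stirling's formula, $\max g\to0$ as $n\to\infty$. Choose $n$ so that
$8\max g\le0.001$. Then choose $n'$ so that the middle term is at most $0.002$.
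Finally, using \eqref{eq:norms}, choose $\varepsilon\le1/n'$ so that
$r_1^{n'}\le1.001$ and $3A_n\varepsilon\le0.002$. None of these choices depends on the
network or on $D$. This proves \eqref{eq:tail}.

\end{document}
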